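# Run-Time Analysis of Active Learning – By Counting in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner identifies a hidden object by questioning a teacher, and its run-time is the number of questions. Wißmann gave a coalgebraic account of such games, with a generic proof principle for query bounds, and applied it to the $L^\#$ algorithm by means of a norm on the learner's states. How much of this machinery do the results need?

We prove both results by fixing a finite play and inspecting it after the fact. (1) The proof principle follows from a single naturality equation. (2) The bound for $L^\#$ needs neither the principle nor a norm. A direct count shows that $kn(n+1)+n(\lceil\log_2 m\rceil+2)+1$ queries suffice for a Mealy machine with $k$ inputs and $n$ states, if counterexamples have length at most $m$. This implies the original bound and slightly improves it.

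## 1 Introduction

Active automata learning goes back to a game of Angluin [2]. In its version for Mealy machines, the learner has two moves:

1. *Output queries:* it names an input word and is told the last output that the hidden machine produces on it.
2. *Equivalence queries:* it proposes a machine. The teacher either accepts, which ends the game, or names a word on which the proposal errs.

Wißmann [11] models learners as coalgebras and teachers as natural transformations. Such a teacher need not own a hidden machine, so run-time is defined through the machines that remain compatible with its answers. The main theorem of [11] turns a local condition on the learner, called step-boundedness, into a query bound against all teachers. Its principal application is the bound

$$(k+1)\cdot n\cdot(n+1)+(n+1)\cdot\lceil\log_2 m\rceil+1 \tag{1}$$

for the $L^\#$ algorithm of Vaandrager, Garhewal, Rot and Wißmann [10].

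This paper gives self-contained proofs of both statements at full strength:

1. We prove the generic principle [11, Thm. 3.22] in one paragraph (Theorem 3.5). In [11], its proof is left to an Agda development. Ours is the usual ranking argument. We have not compared it with the Agda proof term and claim no new idea for this part.
2. We prove the $L^\#$ bound [11, Thm. 5.2] by a direct count (Theorem 4.3). This is the substantial simplification. The proofs in [10, 11] design a norm, show that it grows with every step, and then bound it. Our proof has none of these steps, and it lowers (1) by $n(n-1)+\lceil\log_2 m\rceil$.

We take the definitions and the algorithm from the text of [11], but use none of its results. Our proofs are not machine-checked.

## 2 Key Ideas & Counting in Hindsight

> *Which objects may a run-time proof use, if the teacher has no secret that the proof could inspect?*

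A bound in the sense of [11] says that no long play is consistent with a given concept $d$. Its proof may therefore begin by fixing $d$ and a finite play consistent with $d$. The whole play is then available, including its last state.

**Example 2.1.** A learner looks for a natural number by guessing $0,1,2,\dots$, and the teacher rejects guesses as too high or too low. If the first $N$ answers are rejections consistent with $d$, then $d$ is none of $0,\dots,N-1$. Hence $N\le d$, whatever the teacher had in mind.

For $L^\#$, access to the last state is what saves the work. The algorithm maintains a growing set of words, the basis. A norm measures progress relative to the *current* basis, so it must be rebalanced whenever the basis grows. We count relative to the *final* basis, which is one fixed set of at most $n$ words. It has at most $kn$ one-letter extensions, and each of them causes at most $n+1$ queries. All other queries belong to a hypothesis, and there is at most one hypothesis of each size.

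## 3 Generic Games and Their Plays

We write $+$ for disjoint union and $2^X$ for the set of subsets of $X$. The notions in this section are those of [11, Sec. 3].

**Definition 3.1.** A *game type* is a functor $F\colon\mathsf{Set}\times\mathsf{Set}\to\mathsf{Set}$. A *learner* has a state set $C$, a result set $R$, an initial state $q_0\in C$ and a map $c\colon C\to F(R,C)$. A *teacher* has a state set $T$, an initial state $s_0\in T$ and maps

$$\alpha_{R,X}\colon F(R,X)\to(R+X\times T)^T$$

that are natural in $R$ and $X$.

An element of $F(R,X)$ is a query with continuations in $X$. The teacher either ends the game with a result, or selects a continuation and updates its own state. Naturality in $X$ says that for all $f\colon X\to Y$, $Z\in F(R,X)$ and $s\in T$,

$$\alpha_{R,Y}\big(F(R,f)(Z)\big)(s)=(\mathrm{id}_R+f\times\mathrm{id}_T)\big(\alpha_{R,X}(Z)(s)\big). \tag{2}$$

### 3.1 Semantics and Plays

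Fix a set $\mathbb D$ of *concepts*.

**Definition 3.2.** A *semantics* for $F$ is a family of maps $[\![-]\!]\colon F(R,X)\to F(R,2^{\mathbb D}\times X)$ with $F(R,\mathrm{pr}_2)\circ[\![-]\!]=\mathrm{id}$.

It labels each continuation with the concepts that are compatible with the corresponding answer.

**Definition 3.3.** Given a learner, a teacher and $d\in\mathbb D$, write $(q,s)\to_d(q',s')$ if

$$\alpha([\![c(q)]\!])(s)=((K,q'),s')\quad\text{for some } K\subseteq\mathbb D \text{ with } d\in K.$$

A *$d$-play of length $N$* is a chain $(q_0,s_0)\to_d\dots\to_d(q_N,s_N)$ starting in the initial states. The learner *finds $d$ within $N$ rounds* if there is no $d$-play of length $N$.

This is [11, Defs. 3.16, 3.17] with the recursion unfolded: a $d$-play of length $N$ exists exactly if $d$ is "still possible after $N$ rounds".

### 3.2 Proving the Generic Bound

**Definition 3.4.** A learner is *step-bounded* by $b\colon\mathbb D\to\mathbb N$ if there are maps $\mathsf{tick}\colon C\to\mathbb N$ and $\mathsf{allows}\colon C\to2^{\mathbb D}$ such that $\mathsf{allows}(q_0)=\mathbb D$ and, whenever $d\in\mathsf{allows}(q)$:

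- (a) $\mathsf{tick}(q)<b(d)$;
- (b) $[\![c(q)]\!]$ lies in the image of $F(R,\iota)$, where $\iota$ is the inclusion into $2^{\mathbb D}\times C$ of
$$P_{q,d}=\{(K,q')\mid d\in K\text{ implies } d\in\mathsf{allows}(q')\text{ and }\mathsf{tick}(q)<\mathsf{tick}(q')\}.$$

**Theorem 3.5** ([11, Thm. 3.22]). *A learner that is step-bounded by $b$ finds each $d\in\mathbb D$ within $b(d)$ rounds, against any teacher.*

*Proof.* Suppose that $d\in\mathsf{allows}(q)$ and $(q,s)\to_d(q',s')$, with label $K\ni d$. By (b) and equation (2) for $f=\iota$, the answer $((K,q'),s')$ lies in $P_{q,d}\times T$. So $d\in\mathsf{allows}(q')$ and $\mathsf{tick}(q)<\mathsf{tick}(q')$. Since $q_0$ allows $d$, this applies in turn to every step of a $d$-play of length $N$. Together with (a), it gives $N\le\mathsf{tick}(q_N)<b(d)$. ∎

## 4 Case Study: Learning Mealy Machines

### 4.1 The Game

Fix an input alphabet $A$ with $k$ letters and an output alphabet $O$. A *Mealy machine* $M$ has a finite state set $Q$, an initial state and a transition map $Q\times A\to O\times Q$. For $w\in A^+$, let $M(w)$ be the last output produced on $w$ from the initial state. As in [11], we put $\log_2 0=0$.

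The game type and the concepts are

$$F(R,X)=A^+\times X^O+\mathsf{Mealy}\times R\times X^{A^+},\qquad\mathbb D=\mathsf{Mealy}\times\mathbb N.$$

The two summands are called $\mathsf{MQ}$ and $\mathsf{EQ}$, and their semantics is

$$\begin{aligned}
[\![\mathsf{MQ}(w,f)]\!]&=\mathsf{MQ}\big(w,\ o\mapsto(\{(M,m)\mid M(w)=o\},\,f(o))\big),\\
[\![\mathsf{EQ}(H,r,f)]\!]&=\mathsf{EQ}\big(H,r,\ \rho\mapsto(\{(M,m)\mid M(\rho)\ne H(\rho),\ |\rho|\le m\},\,f(\rho))\big).
\end{aligned}$$

For any map $g$ on $O$ we have $\mathsf{MQ}(w,g)=F(R,g)(\mathsf{MQ}(w,\mathrm{id}_O))$, and similarly for $\mathsf{EQ}$. So by (2), a teacher that continues the game returns a value of the displayed continuation map. Definition 3.3 therefore has the expected meaning:

**Observation 4.1.** *In an $(M,m)$-play, each output query $w$ is answered by $M(w)$, and each equivalence query $H$ is answered by a word $\rho$ with $M(\rho)\ne H(\rho)$ and $|\rho|\le m$.*

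### 4.2 The $L^\#$ Algorithm

The learner records the answers to its output queries in a finite partial map $\mathcal T\colon A^+\rightharpoonup O$, initially empty. Words $u,v\in A^*$ are *apart* if, for some *witness* $\eta\in A^+$, the values $\mathcal T(u\eta)$ and $\mathcal T(v\eta)$ are defined and different. Entries of $\mathcal T$ are never changed, so words that are apart stay apart.

The learner also keeps a *basis* $S\subseteq A^*$, initially $\{\varepsilon\}$. The words in $S\cdot A$ are the *frontier words*. The *candidates* of a frontier word are the basis words not apart from it. The learner repeatedly applies the first applicable rule below, resolving any choices arbitrarily.

- **(R1)** If a frontier word has no candidate, add it to $S$.
- **(R2)** If $\mathcal T(u)$ is undefined for a frontier word $u$, query $u$.
- **(R3)** If a frontier word $u$ has candidates $x\ne y$, query $u\eta$, where $\eta$ witnesses that $x$ and $y$ are apart.
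- **(R4)** Otherwise, let $H$ be the machine with states $S$ and initial state $\varepsilon$ in which $x$, on input $a$, outputs $\mathcal T(xa)$ and moves to the unique candidate of $xa$. Pose the equivalence query $H$, with result $H$, and process the counterexample.

Only (R1) changes the basis, and it keeps the basis words pairwise apart. Hence the witness in (R3) exists. The word added by (R1) is new, because no word is apart from itself.

**Counterexample processing.** This is the binary search of Rivest and Schapire [8]. Given a counterexample $\rho=a_1\cdots a_\ell$, let $h_i\in S$ be the state of $H$ after reading $a_1\cdots a_i$, and put

$$w_i=h_i\,a_{i+1}\cdots a_\ell\qquad(0\le i<\ell).$$

Then $w_0=\rho$, and $\mathcal T(w_{\ell-1})=H(\rho)$ by the definition of $H$. The learner queries $\rho$. If the answer differs from $H(\rho)$, then $(i,j):=(0,\ell-1)$ satisfies

$$i<j\quad\text{and}\quad\mathcal T(w_i),\ \mathcal T(w_j)\text{ are defined and different.} \tag{3}$$

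While $j-i>1$, the learner queries $w_p$, where $p$ is $(i+j)/2$ rounded either way. It sets $j:=p$ if $\mathcal T(w_p)\ne\mathcal T(w_i)$, and $i:=p$ otherwise. Both cases preserve (3). Once $j=i+1$, it returns to the rules.

**The learner as a coalgebra.** A state consists of $\mathcal T$, $S$ and, during counterexample processing, the data of the search. If an answer contradicts $\mathcal T$, or the query $\rho$ is answered by $H(\rho)$, the learner enters a *stuck* state whose behaviour is irrelevant. The map $c$ runs the algorithm up to its next query. It is well defined because (R1) cannot fire forever without a query: each word it adds is apart from $\varepsilon$, and hence a prefix of a word in the finite domain of $\mathcal T$.

**Remark 4.2.** In [11], the search is described through a word $b\cdot a\cdot\sigma$ that is apart from the basis word assigned to it by $H$, with each query halving $\sigma$. In our notation that word is $h_i\cdot a_{i+1}\cdot(a_{i+2}\cdots a_j)$. Condition (3) says that $a_{j+1}\cdots a_\ell$ witnesses its apartness from $h_j$.

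### 4.3 Counting the Queries

**Theorem 4.3.** *Let $M$ be a Mealy machine with $n$ states and let $m\in\mathbb N$. Against any teacher, $L^\#$ finds $(M,m)$ within*

$$kn(n+1)+n(\lceil\log_2m\rceil+2)+1$$

*rounds.*

*Proof.* Take an $(M,m)$-play of length $N$. By Observation 4.1, $\mathcal T$ agrees with $M$ throughout and the learner never gets stuck. Let $S$ be the basis at the end of the play; it contains all earlier bases. Its words are pairwise apart, so they lead to distinct states of $M$. Thus $|S|\le n$.

*Queries of (R2) and (R3).* Each of these is made for one of the at most $kn$ words $u\in S\cdot A$. Fix $u$. Rule (R2) is applied to $u$ at most once. In (R3), the answer $\mathcal T(u\eta)$ cannot equal both $\mathcal T(x\eta)$ and $\mathcal T(y\eta)$. So $u$ becomes apart from a word of $S$ from which it was not apart before, and this can happen at most $n$ times. These rules therefore make at most $kn(n+1)$ queries.

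*Queries of (R4).* One application makes the equivalence query, the query $\rho$, and at most $\lceil\log_2m\rceil$ search queries. Indeed, $j-i$ starts below $m$, and each search query reduces it to at most $\lceil(j-i)/2\rceil$.

If the search finishes, then $j=i+1$, so

$$w_i=(h_ia_j)\,\eta\quad\text{and}\quad w_j=h_j\,\eta\qquad\text{for }\eta=a_{j+1}\cdots a_\ell\in A^+.$$

By (3), the frontier word $h_ia_j$ is now apart from $h_j$, which was its only candidate. So (R1) fires next and the basis grows. Hence (R4) is applied at most once for each basis size $1,\dots,n$, and makes at most $n(\lceil\log_2m\rceil+2)$ queries in total.

Adding up, $N\le kn(n+1)+n(\lceil\log_2m\rceil+2)$. ∎

**Corollary 4.4** ([11, Thm. 5.2]). *Against any teacher, $L^\#$ finds $(M,m)$ within the number of rounds given by (1).*

*Proof.* The number (1) exceeds the bound of Theorem 4.3 by $n(n-1)+\lceil\log_2m\rceil\ge0$, and every initial part of a play is a play. ∎

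### 4.4 Full Output Words

In a second version of the game [11, Sec. 5.4], the teacher reports whole output words. In an $(M,m)$-play, an output query then returns all outputs of $M$ on the given word. A counterexample is an input/output trace of $M$, of length at most $m$, that is not a trace of $H$.

**Corollary 4.5.** *The bound of Theorem 4.3 also holds in this version, where $L^\#$ keeps the last symbol of each output word and cuts each counterexample just after its first disagreement with $H$.*

*Proof.* The translated answers are as described in Observation 4.1, which is all that the proof of Theorem 4.3 uses about the teacher. ∎

## 5 Related Work

The closest earlier proofs are the two norm arguments for $L^\#$. Vaandrager et al. [10, Thms. 3.8, 3.9, 3.14] use a norm with three summands, one of which is quadratic in the basis size to offset the loss that (R1) causes in another. Their norm also gives termination for arbitrary rule orders, which neither [11] nor this paper treats. Wißmann [11] adds a fourth summand for counterexamples in order to obtain (1). The table shows what becomes of the steps of that proof.

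| Step in [11] | In Theorem 4.3 |
|---|---|
| Define a four-summand norm and extend it to the search phases | Not needed |
| Define $\mathsf{allows}$ for each phase and show that it is preserved | $M$ is fixed for the whole play |
| Show that $\mathsf{tick}$ increases, also across phase changes and basis growth | Two separate counts |
| Bound each summand of the norm | The final basis has at most $n$ words |
| Show that every allowed machine refuting $H$ has more states than $H$ | Not needed, as the last search may be unfinished |
| Apply the generic principle | Not needed |

The ingredients of our count are known. The effect of (R3) is the weak co-transitivity of [10]. The words $w_i$ come from Rivest and Schapire [8], and Isberner and Steffen [4] study such searches over indices abstractly. Bounding the number of hypotheses by their size, and counting the other queries separately, is the traditional analysis of table-based and tree-based learners [2, 5, 8]. Laumen, Snel and Vaandrager [6, Thm. 1] count rule by rule for a relative of $L^\#$ that learns separating automata. They note that candidate sets shrink only $\mathcal O(kn^2)$ times, although their overall bound for that problem is exponential. Our contribution is to show that this style of counting gives the explicit bound of [11], against its general teachers, with no further machinery.

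Theorem 3.5 is an instance of Floyd's ranking method [3], which has been studied for coalgebras in [1, 9]. On the formal side, Mascherbauer and Aichernig [7] verify termination, correctness and minimality for $L^*$ in Lean, for teachers that hold a regular language.

## 6 Conclusions and Future Work

A query bound in the coalgebraic framework is a statement about finite plays. Read in this way, the generic principle is one use of naturality, and the bound for $L^\#$ is a count over the final basis. It would be useful to formalize this count and see how much of the saving carries over to a proof assistant, where plays would have to be handled as explicit data.
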